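\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\op}{o_{\Prob}}
\newcommand{\Op}{O_{\Prob}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Asymptotic Normality for an Instrumental Variables
Estimator of the Correlated Random Coefficients Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that the Masten--Torgovitsky estimator of the
correlated random coefficients model is $\sqrt n$--consistent and asymptotically
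normal. The proof treats the estimator as a weighted sum of outcomes and
conditions on the regressors. The local design matrices then need only be
consistent, at no particular rate, and second moment calculations replace
empirical process theory. We obtain the original limit distribution for every
integration set, kernel and bandwidth that the original theorem allows, with
moments of the same order. We also make explicit three conditions that the
original statement leaves unstated, and show that it is false if any one of them
is omitted.
\end{abstract}

\section{Introduction}

The subject of this paper is estimation of the average coefficients in the model
\[
Y=B_0+B_1X,
\]
where the unobservables $(B_0,B_1)$ may be dependent with $X$ and an instrument
$Z$ is available. Masten and Torgovitsky (2014; MT from now on) regress $Y$ on
$X$ among observations whose estimated conditional rank
$\widehat F_{X|Z}(X|Z)$ is near $r$, and then average the coefficients over $r$
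in a set $\R$. Their main estimation result, Theorem 3, states that this average
is $\sqrt n$--consistent and asymptotically normal. The identification analysis
was published as Masten and Torgovitsky (2016), and Benson, Masten and
Torgovitsky (2022) provide software. We know of no proof of the limit theorem
other than the original one.

That proof begins by replacing the inverse of each local design matrix with its
limit. The error is a product of two nonparametric estimation errors, and it must
be $\op(n^{-1/2})$. To bound it, MT use the uniform rates of Newey (1994) and a
stochastic equicontinuity lemma of Mammen, Rothe and Schienle (2012). A
second-order expansion in the ranks and the limit theory of V- and U-statistics
complete the argument. Related results for kernel regression with generated
regressors, such as those of Escanciano, Jacho-Ch\'avez and Lewbel (2014) and Lee
(2018), also rest on stochastic equicontinuity.

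We leave the estimated inverse where it is. It is a function of the regressors
and instruments, so conditional on these it is a fixed weight on independent,
mean zero residuals. Everything else that it multiplies is already of order
$n^{-1/2}$. Its consistency is therefore enough, and consistency follows from
Chebyshev's inequality applied to a histogram. The deepest results that the proof
uses are Lebesgue's differentiation theorem and the i.i.d.\ central limit
theorem. It needs no entropy condition, and it allows rougher kernels and
slightly smaller bandwidths than MT do.

The statement requires some care, because MT's theorem is false if its assumptions
are read literally. Their local conditions must hold slightly beyond $\R$. The
rank errors must be uniformly smaller than the bandwidth. And the first stage
must be computed from the data on $(X,Z)$. MT's proof uses the first two
conditions, and every first stage that they propose satisfies the third. We state
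all three and give a counterexample for each. We also show that a first stage that
uses $Y$ is admissible when $n^{3/8}h\to\infty$, where $h$ is the bandwidth, and
that this exponent is sharp. These additional results play no part in the main
proof.

The individual tools are familiar. Conditioning on the design is standard for
linear smoothers (Stone 1977), and is used for series estimators with generated
regressors by Newey, Powell and Vella (1999). \c{S}ent\"urk and M\"uller (2006)
study averages of binwise least squares fits with an observed index. Our last
step is the projection of Hoeffding (1948), carried out by hand. Handling a
discontinuous weight by real analysis is also a known device; Owusu (2026) gives
a recent example. What we add is a decomposition of MT's estimator for which
these tools suffice.

Section \ref{sec:model} presents the model and its identification, and Section
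\ref{sec:est} defines the estimator. Section \ref{sec:asy} states the limit
theorem and discusses its assumptions. Section \ref{sec:con} is a brief
conclusion. The main proof is in Appendix \ref{ap:main}, and the results about the
assumptions are proved in Appendix \ref{ap:extra}.

\section{Model and Identification}\label{sec:model}

The general model is
\[
Y=W'B,\qquad W\equiv[1,X',Z_1']',
\]
with endogenous variables $X$, included exogenous variables $Z_1$ and an
unobserved random vector $B$. The vector $Z$ collects $Z_1$ and the excluded
instruments. The first $d_b$ components of $X$ are called basic. Their
conditional ranks $R_k\equiv F_{X_k|Z}(X_k|Z)$ form the vector $R$. Let
\[
P(r)\equiv\E[WW'|R=r],\qquad \beta(r)\equiv\E[B|R=r],\qquad
\beta_\R\equiv\E[B|R\in\R].
\]
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm
of a matrix.

\paragraph{Assumptions I.}
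\begin{description}\itshape
\item[I1. (Moments)] $\E\|B\|$ and $\E\|W\|^2$ are finite.
\item[I2. (First stage)] For $k\le d_b$, $X_k=q_k(Z,V_k)$ with $q_k$ strictly
increasing in the scalar $V_k$, and $V\equiv(V_k)_{k\le d_b}$ is continuously
distributed.
\item[I3. (Derived variables)] The other components of $X$ are known functions of
the basic components and $Z_1$.
\item[I4. (Exogeneity)] $(B,V)$ is independent of $Z$.
\item[I5. (Relevance)] $P(r)$ is invertible at almost every point of a known set
$\R$ with $\Prob[R\in\R]>0$.
\end{description}

\begin{theorem}[MT, Theorem 1]\label{thm:id}
Under Assumptions I, $\beta(r)=P(r)^{-1}\E[WY|R=r]$ for almost every $r\in\R$. In
particular, $\beta_\R$ is identified.
\end{theorem}

The argument is the control function argument of Imbens and Newey (2009) and MT.
We include it because equation \eqref{eq:cf} is needed later.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:id}}]
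By I2 and I4, $F_{X_k|Z}(q_k(z,v)|z)=F_{V_k}(v)$. Thus $R_k=F_{V_k}(V_k)$ is
uniform on $[0,1]$, and it determines $V_k$ almost surely. It follows that
$(X,Z)$ and $(R,Z)$ determine each other, and that $(B,R)$ is independent of $Z$.
Hence
\begin{equation}\label{eq:cf}
\E[B|X,Z]=\E[B|R,Z]=\beta(R).
\end{equation}
In the same way, $\E[\|W\|^2\|B\|\,|R]=\E[\|W\|^2|R]\,\E[\|B\|\,|R]<\infty$. We
may therefore multiply \eqref{eq:cf} by $WW'$ and condition on $R$, which gives
$\E[WY|R]=P(R)\beta(R)$.
\end{proof}

\section{Estimation}\label{sec:est}

As in MT's limit theorem, we now take $d_b=1$ and write $X$ for the basic
variable. Any number of derived variables is allowed. Let
$\widehat R_i\equiv\widehat F_{X|Z}(X_i|Z_i)$ and $K_h(t)\equiv h^{-1}K(t/h)$, and
write $\En$ for the average $n^{-1}\sum_{i=1}^n$. MT's estimator is defined by
\begin{gather*}
\widehat P(r)\equiv\En K_h(\widehat R_i-r)W_iW_i',\qquad
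\widehat\beta(r)\equiv\widehat P(r)^{+}\,\En K_h(\widehat R_i-r)W_iY_i,\\
\widehat\beta_\R\equiv\lambda(\R)^{-1}\int_\R\widehat\beta(r)\,dr,
\end{gather*}
where $^+$ denotes the Moore--Penrose inverse and $\lambda$ is Lebesgue measure.
If the integral does not exist, the estimator may be given any value. Because $R$
is uniform, the target is $\beta_\R=\lambda(\R)^{-1}\int_\R\beta(r)\,dr$.

\section{Asymptotic Theory}\label{sec:asy}

We write $\dot\beta$ for the derivative of $\beta$ and $\E[\cdot|i]$ for
expectation given $(Y_i,X_i,Z_i)$. The function $\xi_i$ is the first stage
influence function in E7 below.

\begin{theorem}[MT, Theorem 3]\label{thm:an}
Under Assumptions I and E,
\[
\sqrt n(\widehat\beta_\R-\beta_\R)\rightsquigarrow
N\big(0,\ \lambda(\R)^{-2}\,\E[(\zeta_{1i}+\zeta_{2i})(\zeta_{1i}+\zeta_{2i})']\big),
\]
where
\begin{align*}
\zeta_{1i}&\equiv\ind[R_i\in\R]P(R_i)^{-1}W_iW_i'(B_i-\beta(R_i)),\\
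\zeta_{2i}&\equiv-\E\big[\ind[R_j\in\R]\,\xi_i(X_j|Z_j)P(R_j)^{-1}W_jW_j'
\dot\beta(R_j)\,\big|\,i\big]\qquad(j\ne i).
\end{align*}
\end{theorem}

\paragraph{Assumptions E.}
\begin{description}\itshape
\item[E1. (Sampling)] The observations $(Y_i,X_i,Z_i)$ are i.i.d.
\item[E2. (Integration set)] $\R$ is a compact subset of $(0,1)$. We denote by
$\N\subset(0,1)$ the set of points within distance $\delta$ of $\R$, where
$\delta>0$ is fixed and may be arbitrarily small.
\item[E3. (Kernel)] $K$ is Lipschitz and symmetric, vanishes outside $[-1,1]$,
and integrates to one.
\item[E4. (Bandwidth)] $\sqrt n h^2\to0$ and $\sqrt n h\to\infty$.
\item[E5. (Smoothness)] $P$, $\beta$ and $\dot\beta$ are Lipschitz on $\N$, and
$P$ is invertible throughout $\R$.
\item[E6. (Moments)] $\E[\|WW'\|^4+\|B\|^4\,|\,R\in\N]<\infty$.
\item[E7. (Rank expansion)] Uniformly over $(x,z)$ with $F_{X|Z}(x|z)\in\N$,
\[
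\widehat F_{X|Z}(x|z)-F_{X|Z}(x|z)=\frac1n\sum_{j=1}^n\xi_j(x|z)+\op(n^{-1/2}).
\]
Here $\xi_j(x|z)$ is a mean zero function of observation $j$, and
$\E[\ind[R_i\in\N]\xi_j(X_i|Z_i)^4]$ is finite for $j=i$ and for $j\neq i$.
\item[E8. (Estimated ranks)] (a) The $\widehat R_i$ are functions of the design
$\D\equiv\{(X_j,Z_j)\}_{j=1}^n$. (b)~$\max_{i\in\mathcal A}|\widehat R_i-R_i|=\op(h)$,
where $\mathcal A$ is the set of $i$ for which $R_i$ or $\widehat R_i$ is within
distance $h$ of $\R$.
\end{description}

Several of these conditions are weaker than their counterparts in MT, who require
two continuous derivatives of $K$, $P$ and $\beta$, and
$\sqrt nh/\log n\to\infty$. They also require that, with probability approaching
one, $\widehat F_{X|Z}$ lies in a class $\mathcal F$ whose covering numbers satisfy
\begin{equation}\label{eq:entropy}
\log N(\epsilon,\mathcal F,\|\cdot\|_\infty)\le C\epsilon^{-1/2}.
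\end{equation}
Invertibility of $P$ at every point of $\R$ is MT's own reading of I5 and E5, in
both their discussion and their proof. Their discussion also mentions the uniform
kernel, which we cover in a remark at the end of Appendix \ref{ap:main}.

Three of our conditions do not appear in MT's list. The first is that E5--E7 hold
on $\N$, and not only on $\R$. A kernel centered at an endpoint of $\R$ puts weight
outside $\R$, so the uniform rates that MT invoke need this as well. The second is
E8(b). MT use a stronger property, namely Assumption 2 of Mammen, Rothe and
Schienle (2012), and they treat the rank errors as uniformly $\Op(n^{-1/2})$.
Condition E8(b) holds whenever $\widehat F_{X|Z}$ is nondecreasing in $x$ and
uniformly $\sqrt n$--consistent on the region in E7. Indeed, monotonicity then
keeps $\widehat R_i$ at least $\delta-\op(1)$ away from $\R$ for all $i$ with
$R_i\notin\N$. The third is E8(a). It is satisfied by empirical conditional
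distribution functions and by quantile or distribution regressions of $X$ on $Z$,
which are the first stages that MT consider.

None of the three can be omitted.

\begin{proposition}\label{prop:need}
Make any one of the following changes to Assumptions E: (i) impose E5--E7 only on
$\R$; (ii) delete E8(b); (iii) delete E8(a). Then there is an example that
satisfies the resulting assumptions, as well as Assumptions I and E as printed in
MT, in which $\sqrt n(\widehat\beta_\R-\beta_\R)$ is not bounded in probability.
In case (iii), one can take $h=n^{-\theta}$ for any $\theta\in(3/8,1/2)$, with
rank errors that are uniformly $o(n^{-1/2})$.
\end{proposition}

For larger bandwidths, MT's entropy condition can take the place of E8(a).

\begin{proposition}\label{prop:outcome}
Theorem \ref{thm:an} holds without E8(a) if $n^{3/8}h\to\infty$,
$\max_{i:R_i\in\N}|\widehat R_i-R_i|=\Op(n^{-1/2})$, and $\widehat F_{X|Z}$ lies
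with probability approaching one in a class that satisfies \eqref{eq:entropy}.
\end{proposition}

\section{Conclusion}\label{sec:con}

The error of MT's estimator splits exactly into a smoothing bias, a weighted sum
of residuals, and a term caused by moving each kernel from $R_i$ to
$\widehat R_i$. The first is negligible, and the other two give $\zeta_{1i}$ and
$\zeta_{2i}$. None of them requires a rate for the local design matrix. The
argument relies on the linearity of least squares in the outcome, so it does not
apply as it stands to averages of nonlinear local estimators.

\appendix

\section{Proof of the Limit Theorem}\label{ap:main}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:an}}]
For $i\notin\mathcal A$, reset $\widehat R_i$ to $R_i$. The estimator does not
change, since neither value receives weight at any $r\in\R$. Now
$\Delta_i\equiv\widehat R_i-R_i$ satisfies $\max_i|\Delta_i|=\op(h)$. Let
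$Q(r)\equiv P(r)^{-1}$ and $\widehat Q(r)\equiv\widehat P(r)^{+}$ for $r\in\R$, and
let both be zero elsewhere. By E2 and E5, $Q$ is bounded. Define
\[
G_i\equiv\ind[R_i\in\N]W_iW_i',\qquad e_i\equiv G_i(B_i-\beta(R_i)),\qquad
H_i\equiv Q(R_i)G_i\dot\beta(R_i),
\]
where any product containing $G_i$ is zero if $R_i\notin\N$. Then
$\zeta_{1i}=Q(R_i)e_i$. By E6, $G_i$ and $H_i$ have finite fourth moments, and
$e_i$ has a finite second moment.

Lemma \ref{lem:gram} below shows that $\widehat P$ is uniformly consistent on
$\R$, so $\varepsilon_n\equiv\sup_r\|\widehat Q(r)-Q(r)\|=\op(1)$. We work on the
event that $\widehat P$ is invertible throughout $\R$, $\varepsilon_n\le1$ and
$\max_i|\Delta_i|\le h$. This event is determined by $\D$, and its probability
tends to one. Once $2h\le\delta$, every $i\in\mathcal A$ has $R_i\in\N$, and so for
$r\in\R$
\[
\widehat\beta(r)-\beta(r)=\widehat Q(r)\,\En K_h(\widehat R_i-r)
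\big\{e_i+G_i[\beta(R_i)-\beta(r)]\big\}.
\]
Put $L_i(r)\equiv K_h(\widehat R_i-r)-K_h(R_i-r)$. Integrating over $r$ gives the
exact identity $\lambda(\R)(\widehat\beta_\R-\beta_\R)=T_0+T_1+T_2$, where
\begin{align*}
T_0&\equiv\int_\R\widehat Q(r)b(r)\,dr,
& b(r)&\equiv\En K_h(R_i-r)G_i[\beta(R_i)-\beta(r)],\\
T_1&\equiv\En a_ie_i,
& a_i&\equiv\int K_h(\widehat R_i-r)\widehat Q(r)\,dr,\\
T_2&\equiv\En s_i,
& s_i&\equiv\int L_i(r)\widehat Q(r)G_i[\beta(R_i)-\beta(r)]\,dr.
\end{align*}

In $a_i$ and $s_i$ we will replace $\widehat Q(r)$ by $Q(R_i)$. The cost is
measured by
\[
\omega_i\equiv\frac1h\int_{|r-R_i|\le2h}\|\widehat Q(r)-Q(R_i)\|\,dr
\le4\varepsilon_n+w_h(R_i),
\]
where $w_h(t)\equiv h^{-1}\int_{|r-t|\le2h}\|Q(r)-Q(t)\|\,dr$. The functions $w_h$
are uniformly bounded, and they tend to zero almost everywhere by Lebesgue's
differentiation theorem. So $\E[g_iw_h(R_i)^2]\to0$ for any fixed, nonnegative,
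integrable $g_i\equiv g(X_i,Z_i)$, by dominated convergence. Markov's inequality
then gives
\begin{equation}\label{eq:key}
\En g_i\omega_i^2=\op(1).
\end{equation}

\emph{Step 1: the bias.} By E5 and the symmetry of $K$, uniformly in $r\in\R$,
\[
\E b(r)=\int K(u)P(r+hu)[\beta(r+hu)-\beta(r)]\,du
=hP(r)\dot\beta(r)\int uK(u)\,du+O(h^2)=O(h^2).
\]
The summands of $b(r)$ are i.i.d.\ and bounded in norm by
$C\|G_i\|\ind[|R_i-r|\le h]$. Integrating their second moments over $r$ shows that
$\E\int_\R\|b(r)\|^2dr=O(h^4+h/n)=o(1/n)$. Since $\widehat Q$ is bounded,
$T_0=\op(n^{-1/2})$.

\emph{Step 2: the residuals.} The kernel is bounded and integrates to one, so
$\|a_i-Q(R_i)\|\le C\omega_i$. Given $\D$, the $a_i$ are constants by E8(a), and
the $e_i$ are independent with mean zero by \eqref{eq:cf}. Taking
$g_i=\E[\|e_i\|^2|X_i,Z_i]$ in \eqref{eq:key},
\[
n\,\E\big[\|T_1-\En\zeta_{1i}\|^2\,\big|\,\D\big]\le C\,\En g_i\omega_i^2=\op(1).
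\]
By the conditional Chebyshev inequality, $T_1=\En\zeta_{1i}+\op(n^{-1/2})$.

\emph{Step 3: the rank errors.} The function $L_i$ is the difference of two
Lipschitz kernels, one with mean $\widehat R_i$ and one with mean $R_i$. Therefore
\begin{equation}\label{eq:L}
|L_i(r)|\le\frac{C|\Delta_i|}{h^2}\ind[|r-R_i|\le2h]
\qquad\text{and}\qquad\int L_i(r)(R_i-r)\,dr=-\Delta_i.
\end{equation}
The second relation gives
\[
s_i+\Delta_iH_i=\int L_i(r)\Big\{\widehat Q(r)G_i[\beta(R_i)-\beta(r)]
-Q(R_i)G_i\dot\beta(R_i)(R_i-r)\Big\}\,dr.
\]
If $r\in\R$ and $|r-R_i|\le2h$, then
$\beta(R_i)-\beta(r)=\dot\beta(R_i)(R_i-r)+O(h^2)$. If $r\notin\R$, then
$\widehat Q(r)=0$. In either case, wherever $L_i(r)\neq0$ the term in braces has
norm at most $C\|G_i\|(h\|\widehat Q(r)-Q(R_i)\|+h^2)$. The first relation in
\eqref{eq:L} now yields
\begin{equation}\label{eq:s}
\|s_i+\Delta_iH_i\|\le C|\Delta_i|\,\|G_i\|(\omega_i+h).
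\end{equation}
Let $\xi_{ji}\equiv\ind[R_i\in\N]\xi_j(X_i|Z_i)$. Given observation $i$, the
$\xi_{ji}$ with $j\ne i$ are independent with mean zero, so
$\E(n^{-1}\sum_j\xi_{ji})^2=O(1/n)$. Each $\Delta_i$ either is zero or obeys the
expansion in E7, and hence $\En\Delta_i^2=\Op(1/n)$. Average \eqref{eq:s} over $i$,
and use the Cauchy--Schwarz inequality and \eqref{eq:key} with $g_i=\|G_i\|^2$.
This gives
\[
T_2=-\En\Delta_iH_i+\op(n^{-1/2})
=-\frac1{n^2}\sum_{i,j}H_i\xi_{ji}+\op(n^{-1/2}).
\]
The last equality is E7. It applies because $H_i=0$ unless $R_i\in\R$, and those
ranks were not reset.

\emph{Step 4: the projection.} The vectors $\nu_{ij}\equiv H_i\xi_{ji}+\zeta_{2j}$
are square integrable by E6 and E7. For $i\ne j$ they satisfy
$\E[\nu_{ij}|i]=\E[\nu_{ij}|j]=0$. Two off-diagonal terms are therefore
uncorrelated unless they involve the same pair of observations, so
$\E\|\sum_{i\ne j}\nu_{ij}\|^2=O(n^2)$. Also $\E\|\sum_i\nu_{ii}\|=O(n)$. Thus
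$n^{-2}\sum_{i,j}\nu_{ij}=\Op(1/n)$, and $T_2=\En\zeta_{2i}+\op(n^{-1/2})$.

Adding the three terms, we have
\[
\lambda(\R)\sqrt n(\widehat\beta_\R-\beta_\R)
=\frac1{\sqrt n}\sum_{i=1}^n(\zeta_{1i}+\zeta_{2i})+\op(1).
\]
The summands are i.i.d.\ with mean zero and finite variance, so the central limit
theorem applies.
\end{proof}

\begin{lemma}\label{lem:gram}
Under the assumptions of Theorem \ref{thm:an},
$\sup_{r\in\R}\|\widehat P(r)-P(r)\|=\op(1)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gram}}]
By E4 and E8(b), we can choose numbers $\ell=o(h)$ such that
$\sqrt n\,\ell\to\infty$ and $\max_i|\Delta_i|\le\ell$ with probability
approaching one. Partition the line into cells $I$ of length $\ell$ with midpoints
$t_I$, and let $S_I\equiv\En G_i\ind[R_i\in I]$. Since the cells are disjoint,
\[
\E\max_I\|S_I-\E S_I\|^2\le\sum_I\frac{\E[\|G_i\|^2\ind[R_i\in I]]}{n}
=\frac{\E\|G_i\|^2}{n}=o(\ell^2).
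\]
Only the $O(h/\ell)$ cells with $|t_I-r|\le2h$ contribute to $\widehat P(r)$. For
these cells $\E S_I=\int_IP(t)\,dt$, and so $S_I=\ell[P(r)+\op(1)]$, uniformly in
$I$ and $r\in\R$.

For $R_i\in I$, replace the weight $K_h(\widehat R_i-r)$ by $K_h(t_I-r)$. Each
weight changes by $O(\ell/h^2)$. Because $\|G_i\|=\tr G_i$, and the traces of the
contributing $S_I$ sum to $\Op(h)$, the total change in $\widehat P(r)$ is
$\Op(\ell/h)$. Hence, uniformly in $r\in\R$,
\[
\widehat P(r)=\sum_I\ell K_h(t_I-r)\,[P(r)+\op(1)]+\op(1).
\]
The Riemann sum $\sum_I\ell K_h(t_I-r)$ equals $1+O(\ell/h)$, and the sum of the
absolute values of its terms is bounded. The claim follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:an} also holds if $K$ is Lipschitz on $[-1,1]$ and jumps to zero
at $\pm1$, as the uniform kernel does. In Lemma \ref{lem:gram}, the $O(1)$ cells
next to $r\pm h$ contribute only $\Op(\ell/h)$. In \eqref{eq:L}, the bound on $L_i$
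gains a term $C/h$ for $r$ within $|\Delta_i|$ of $R_i\pm h$. So \eqref{eq:s} holds
after adding to $\omega_i$ the quantity
\[
\varepsilon_n+\sum_{\pm}\Big\{\sup_{0<h'\le h}w_{h'}(R_i\pm h)
+\|Q(R_i\pm h)-Q(R_i)\|\Big\}.
\]
The sum is bounded, and its mean tends to zero by Lebesgue's theorem and the
continuity of translation in $L^1$. Thus \eqref{eq:key} still holds.
\end{remark}

\section{Proofs of the Propositions}\label{ap:extra}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:need}}]
In all three examples, $R$ is uniform, $Z$ is an independent fair coin on
$\{0,1\}$, $X=R+Z$, $W=(1,X)'$, $B=(Y,0)'$ and $\R=[1/4,3/4]$. The kernel is twice
continuously differentiable and positive on $(-1,1)$. Then $W$ is bounded, $P$ is
a polynomial with determinant $1/4$, and $\|P(r)^{-1}W\|$ is bounded away from
zero. We write $F$ for $F_{X|Z}$ and $c$ for positive constants. The first stages
are artificial perturbations of $F$, which MT's assumptions permit. Inequalities
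between random quantities hold with probability approaching one.

\medskip
\emph{(i)} Take $\widehat F=F$, $h=n^{-1/3}$ and $Y=\ind[R>3/4]\eta$, where $\eta$
is independent of $(R,Z)$ and symmetric stable with index $5/4$. Then $\beta=0$,
$\E\|B\|<\infty$, and $B=0$ when $R\in\R$. Lemma \ref{lem:gram} uses no moments of
$B$, so it still applies. It gives $\|a_iW_i\|\ge c$ whenever
$3/4<R_i<3/4+h/2$, and there are at least $nh/4$ such observations. Given $\D$, the
coordinates of $\lambda(\R)\sqrt n\,\widehat\beta_\R=n^{-1/2}\sum_ia_iW_iY_i$ are
stable. At least one of them has scale no smaller than
$cn^{-1/2}(nh)^{4/5}=cn^{1/30}$.

\medskip
\emph{(ii)} Take $Y=1$, $h_n=n^{-1/2}\log^2n$ and $n_k=2^{8k}$. For $k\ge k_0$,
with $k_0$ large, let $I_k$ be the interval of length $3h_{n_k}$ centered at
$1/2+1/k$. Let $\psi_k$ equal $2^kk^3$ on the first half of $[0,4^{-k}]$,
$-2^kk^3$ on the second half, and zero elsewhere. Set
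\[
\mu_k\equiv\En\psi_k(R_i),\qquad\widehat F\equiv F+\sum_k\mu_k\ind[F\in I_k].
\]
The expansion in E7 is exact, with $\xi_j=\sum_k\psi_k(R_j)\ind[F\in I_k]$. We have
$\xi_i(X_i|Z_i)=0$, and for $j\ne i$ the fourth moment of $\xi_j(X_i|Z_i)$ is
$\sum_k4^kk^{12}\lambda(I_k)<\infty$.

Markov's inequality gives $\Prob[|\mu_k|>2^{-k}k^5]\le k^{-2}$, and for fixed $k$
this probability tends to zero as $n\to\infty$. By dominated convergence,
$|\mu_k|\le2^{-k}k^5$ for all $k$ with probability approaching one. The functions
whose coefficients obey these bounds have entropy $O(\log^2(1/\epsilon))$, since
only $O(\log(1/\epsilon))$ coefficients can exceed $\epsilon$. So
\eqref{eq:entropy} holds. The same bounds prevent any rank from moving from one of
the intervals into another.

Now let $n=n_k$ and $k\to\infty$. By Lyapunov's theorem,
$\sqrt n\mu_k/k^3\rightsquigarrow N(0,1)$, whereas $\sqrt nh=O(k^2)$. Hence
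$|\mu_k|>3h$, and no estimated rank lies in $I_k$. It follows that
$\widehat\beta(r)=0$ on the middle third of $I_k$. At every $r$, the vector
$\widehat\beta(r)=\widehat P(r)^+\widehat P(r)(1,0)'$ is an orthogonal projection
of $(1,0)'$, so its first coordinate is at most one. The first coordinate of
$\sqrt n(\widehat\beta_\R-\beta_\R)$ is therefore at most $-2\sqrt nh\to-\infty$.

\medskip
\emph{(iii)} Let $Y$ be standard normal and independent of $(R,Z)$, so that
$\beta=0$. Put $h=n^{-\theta}$, $m=\lfloor n^{1/4}\rfloor$ and
$\tau=n^{-1/8}\log n$. For large $n$, choose intervals
$J_1,\dots,J_m\subset[1/3,2/3]$ with endpoints in $2\pi h\mathbb Z$, and with
lengths and mutual distances at least $1/(10m)$. For $\sigma\in\{0,1\}^m$ define
\[
F_\sigma\equiv F+\tau h\sin(F/h)\sum_{k}\sigma_k\ind[F\in J_k].
\]
Let $\widehat F$ be an $F_\sigma$ that maximizes $\|\widehat\beta_\R\|$. Since
$\tau h=o(n^{-1/2})$, E8(b) holds, and E7 holds with $\xi_j=0$. The class of all
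$F_\sigma$, over all large $n$, satisfies \eqref{eq:entropy}: those with
$n>\epsilon^{-2}$ are within $\epsilon$ of $F$, and the others number at most
$\epsilon^{-2}2^{\epsilon^{-1/2}}$.

Each $\widehat\beta(r)$ depends on at most one coordinate of $\sigma$. Hence
\[
\int_\R\widehat\beta(r)\,dr=D_0+\sum_{k=1}^m\sigma_kD_k,\qquad
D_k\equiv\En(a_i^k-a_i^0)W_iY_i\quad(k\ge1),
\]
where $D_0$ is the value at $\sigma=0$. The superscript $0$ refers to $\sigma=0$,
and the superscript $k$ to the $k$th unit vector. Only observations with $R_i$
within $2h$ of $J_k$ enter $D_k$. Given $\D$, the vectors $D_1,\dots,D_m$ are thus
independent, centered and Gaussian.

We bound their variances from below. When $\sigma_k=1$, the perturbed rank has
density $1-\tau\cos(t/h)+O(\tau^2)$ at $t\in J_k$. Let
$\kappa\equiv\int K(u)\cos u\,du>0$. If $[r-h,r+h]\subset J_k$, then
\[
\E\widehat P^k(r)=[1-\kappa\tau\cos(r/h)]P(r)+O(\tau^2+h),\qquad
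\E\widehat P^0(r)=P(r)+O(h).
\]
The summands of these matrices have size and variance $O(1/h)$. Bernstein's
inequality, with a union bound over $k$ and over a grid of mesh $n^{-2}$ in $r$,
shows that the matrices are uniformly within $\Op(\sqrt{\log n/(nh)})=\op(\tau)$ of
their means. Inverting them and integrating against the kernel gives
\[
a_i^k-a_i^0=\kappa^2\tau\cos(R_i/h)P(R_i)^{-1}+\op(\tau),
\]
uniformly over $k$ and $i$ with $[R_i-3h,R_i+3h]\subset J_k$. By Chebyshev's
inequality and a union bound, every $J_k$ contains at least $cn/m$ such
observations with $|\cos(R_i/h)|\ge1/2$. So $\E[\|D_k\|^2|\D]\ge c\tau^2/(nm)$ for
all $k\ge1$. By normality, each $\|D_k\|$ exceeds $c\tau/\sqrt{nm}$ with
conditional probability at least $1/2$, and by independence at least $m/4$ of them
do so. Choosing $\sigma$ according to the signs of one of the two coordinates, we
obtain
\[
\sqrt n\max_\sigma\Big\|D_0+\sum_{k=1}^m\sigma_kD_k\Big\|
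\ge\frac{\sqrt n}4\sum_{k=1}^m\|D_k\|\ge c\tau\sqrt m\to\infty.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:outcome}}]
We use two standard inequalities (van der Vaart and Wellner 1996, Lemma 2.3.6 and
Corollary 2.2.8). Let $\sigma_i$ be independent random signs. First, for
independent mean zero processes $f_i$ that are independent of the signs,
$\E\sup_v|\sum_if_i(v)|\le2\,\E\sup_v|\sum_i\sigma_if_i(v)|$. Second, if
$A\subset\mathbb R^n$ contains $0$ and lies in the ball of radius $\rho$ about $0$,
then
\[
\E\sup_{x\in A}\Big|\sum_i\sigma_ix_i\Big|
\le C\int_0^\rho\sqrt{1+\log N(\epsilon,A,\|\cdot\|)}\,d\epsilon.
\]

In Appendix \ref{ap:main}, only Step 2 needs E8(a). Fix $M$ and let $d=M/\sqrt n$.
Let $\mathcal T\subset\mathbb R^n$ consist of $v^0\equiv(R_i)_i$ and the vectors
obtained from each $f\in\mathcal F$ by clipping $f(X_i|Z_i)$ to $[R_i-d,R_i+d]$.
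This set is determined by $\D$, and its entropy in the maximum norm is at most
$C(1+\epsilon^{-1/2})$. For $v\in\mathcal T$ define
\[
P_v(r)\equiv\En K_h(v_i-r)G_i,\quad
a_i(v)\equiv\int_\R K_h(v_i-r)P_v(r)^{-1}dr,\quad
U(v)\equiv\sqrt n\,\En a_i(v)e_i.
\]
With probability arbitrarily close to one for large $M$ and $n$, we have
$\sqrt nT_1=U(v)$ for some $v\in\mathcal T$. Step 2 applies to $U(v^0)$. So it is
enough to show that $\sup_{v\in\mathcal T}\|U(v)-U(v^0)\|=\op(1)$.

The proof of Lemma \ref{lem:gram} uses only that the ranks move by at most $\ell$,
so it holds for all $v\in\mathcal T$ at once. On an event determined by $\D$ whose
probability tends to one, it gives $\|P_v(r)^{-1}\|\le C$ and
$\En\|G_i\|\ind[|R_i-r|\le h+d]\le Ch$ for all $v\in\mathcal T$ and $r\in\R$.
Because $K$ is Lipschitz, $\|P_v(r)-P_{v'}(r)\|$ and then $\|a_i(v)-a_i(v')\|$ are
at most $C\|v-v'\|_\infty/h$. Apply the two inequalities to each coordinate of
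$U(v)-U(v^0)$, the first given $\D$ and the second given the whole sample. With
Jensen's inequality, they yield
\begin{align*}
\E\Big[\sup_{v\in\mathcal T}\|U(v)-U(v^0)\|\,\Big|\,\D\Big]
&\le\frac Ch\big(\En\E[\|e_i\|^2|\D]\big)^{1/2}\int_0^d\epsilon^{-1/4}\,d\epsilon\\
&=\Op(n^{-3/8}/h)=\op(1).\qedhere
\end{align*}
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}

\item \textsc{Benson, D., M. A. Masten, and A. Torgovitsky} (2022): ``ivcrc: An
Instrumental Variables Estimator for the Correlated Random Coefficients Model,''
Finance and Economics Discussion Series 2020-046r1, Federal Reserve Board.

\item \textsc{Escanciano, J. C., D. T. Jacho-Ch\'avez, and A. Lewbel} (2014):
``Uniform Convergence of Weighted Sums of Non and Semiparametric Residuals for
Estimation and Testing,'' \emph{Journal of Econometrics}, 178, 426--443.

\item \textsc{Hoeffding, W.} (1948): ``A Class of Statistics with Asymptotically
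Normal Distribution,'' \emph{Annals of Mathematical Statistics}, 19, 293--325.

\item \textsc{Imbens, G. W. and W. K. Newey} (2009): ``Identification and
Estimation of Triangular Simultaneous Equations Models Without Additivity,''
\emph{Econometrica}, 77, 1481--1512.

\item \textsc{Lee, Y.-Y.} (2018): ``Partial Mean Processes with Generated
Regressors: Continuous Treatment Effects and Nonseparable Models,''
arXiv:1811.00157.

\item \textsc{Mammen, E., C. Rothe, and M. Schienle} (2012): ``Nonparametric
Regression with Nonparametrically Generated Covariates,'' \emph{Annals of
Statistics}, 40, 1132--1170.

\item \textsc{Masten, M. A. and A. Torgovitsky} (2014): ``Instrumental Variables
Estimation of a Generalized Correlated Random Coefficients Model,''
arXiv:1310.6643, version of January 1, 2014.

\item \textsc{Masten, M. A. and A. Torgovitsky} (2016): ``Identification of
Instrumental Variable Correlated Random Coefficients Models,'' \emph{Review of
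Economics and Statistics}, 98, 1001--1005.

\item \textsc{Newey, W. K.} (1994): ``Kernel Estimation of Partial Means and a
General Variance Estimator,'' \emph{Econometric Theory}, 10, 233--253.

\item \textsc{Newey, W. K., J. L. Powell, and F. Vella} (1999): ``Nonparametric
Estimation of Triangular Simultaneous Equations Models,'' \emph{Econometrica}, 67,
565--603.

\item \textsc{Owusu, J.} (2026): ``Asymptotic Theory of Integrated
Pairwise-Difference Functionals of Kernel Estimators, with Applications to
Treatment Effect Heterogeneity,'' arXiv:2611.10383.

\item \textsc{\c{S}ent\"urk, D. and H.-G. M\"uller} (2006): ``Inference for
Covariate Adjusted Regression via Varying Coefficient Models,'' \emph{Annals of
Statistics}, 34, 654--679.

\item \textsc{Stone, C. J.} (1977): ``Consistent Nonparametric Regression,''
\emph{Annals of Statistics}, 5, 595--620.

\item \textsc{van der Vaart, A. W. and J. A. Wellner} (1996): \emph{Weak
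Convergence and Empirical Processes}, Springer.

\end{list}

\end{document}
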